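# A SHORT PROOF OF MAXIMIN OPTIMALITY FOR BLOCK DESIGNS WITH ORDERED UNITS

Claude

*Autonomous unpublished manuscript*

We consider block experiments in which the units of each block are ordered and are subject to random block effects and random linear trends. Majumdar and Stufken showed that certain designs built from semibalanced arrays are maximin universally optimal in this setting. Most of their proof is a case analysis that finds the best order of treatments within a block. We replace this analysis by one inequality, which holds for all block sizes, numbers of treatments and variance ratios. It is obtained by centering the within-block replications at an odd integer nearest to their mean. The resulting proof is self-contained, and it covers all their optimal orders with a single description.

**1. Introduction.** When the units in a block follow one another in time or space, the precision of an experiment depends both on which treatments go into the block and on where they are placed. Protection against block effects calls for replications that are as equal as possible within each block. Protection against a linear trend calls for each treatment to be centered in the block. The two aims can conflict, because a treatment that appears an odd number of times cannot always be centered.

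Designs for a fixed trend common to all blocks were studied by Bradley and Yeh [1] and Chai and Majumdar [2], among others. Jacroux, Majumdar and Shah [4, 5] and Majumdar and Martin [8] allowed the fixed trend to differ between blocks. Majumdar and Stufken [9] treated random block effects and random slopes. They bounded the information matrix below by a matrix with two variance ratios as parameters, and their main result [9, Theorem 3.6] gives designs that are universally optimal for this bound. It extends optimality results of [5]. We know of no other proof of it in this generality.

The proof in [9] first reduces the problem to the choice of an order for one block. This step is short, and we retain it. The order is then found by separate arguments for $k<2v$ and $k\ge 2v$, where $k$ is the block size and $v$ the number of treatments. The first range is split into two cases and the second into three. The last of these requires an auxiliary integer minimization, which is solved by an exchange argument and has four forms of solution.

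We replace this second step. Let $a$ be an odd integer nearest to $k/v$. A treatment whose replication in the block differs from $a$ incurs a loss due to the block effect. A treatment whose replication equals $a$ incurs a loss, possibly zero, due to the trend. Adding these losses gives a sharp bound for every $k$ and $v$. The bound resembles one that appears in [9] for even $k\ge2v$, in the proof of their Lemma 3.5(iii). What is new is its direct derivation and its validity in all cases.

Section 2 describes the model. The optimal orders and designs are stated in Section 3, and the proofs are in Section 4.

**2. Setup and basic results.** Let $v\ge2$ treatments be compared in $b$ blocks of $k\ge2$ units. A design $d$ is a $k\times b$ array whose entry $d(p,j)\in\{1,\dots,v\}$ is the treatment in position $p$ of block $j$. Put

$$\phi(p)=\kappa(2p-k-1),\qquad \kappa=\sqrt{3/(k(k^2-1))}.$$

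The vector $\phi=(\phi(1),\dots,\phi(k))'$ has length one and is orthogonal to $\mathbf 1_k$. Also $\phi(k+1-p)=-\phi(p)$, and we call $\{p,k+1-p\}$ a *mirror pair* when its two members are distinct. The model of [9] is

$$y_{pj}=\mu+\tau_{d(p,j)}+\beta_j+(\theta_0+\theta_j)\phi(p)+\delta_{pj},$$

where $\mu$, $\theta_0$ and the treatment effects $\tau_i$ are fixed, and $\beta_j,\theta_j,\delta_{pj}$ are random with mean zero. Blocks are uncorrelated. They share a positive definite covariance matrix $\Sigma$, which satisfies, in the Löwner order,

$$\Sigma\preceq\Sigma_0=\sigma_{0\varepsilon}^2\mathbf I_k+\sigma_{0\beta}^2\mathbf 1_k\mathbf 1_k'+\sigma_{0\theta}^2\phi\phi'.$$

With $\lambda_0=\sigma_{0\beta}^2/(\sigma_{0\varepsilon}^2+k\sigma_{0\beta}^2)$ and $\lambda_1=\sigma_{0\theta}^2/(\sigma_{0\varepsilon}^2+\sigma_{0\theta}^2)$, we have

$$\sigma_{0\varepsilon}^2\Sigma_0^{-1}=W=\mathbf I_k-\lambda_0\mathbf 1_k\mathbf 1_k'-\lambda_1\phi\phi'.$$

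Let $X_{dj}$ be the $k\times v$ position-treatment incidence matrix of block $j$, and let $X_d$ be these matrices stacked. Write $M_d=\sum_jX_{dj}'$, $\mathbf r_d=M_d\mathbf 1_k$ and $Z=\mathbf 1_b\otimes(\mathbf 1_k,\phi)$. The information matrix $C_d$ for the treatment effects satisfies

$$x'C_dx=\min_\gamma\,(X_dx-Z\gamma)'(\mathbf I_b\otimes\Sigma^{-1})(X_dx-Z\gamma).$$

Replacing $\Sigma$ by $\Sigma_0$ therefore gives a *minimal information matrix* $C_d^L\preceq C_d$. Since $\mathbf 1_k$ and $\phi$ are orthogonal eigenvectors of $W$, with eigenvalues $1-k\lambda_0$ and $1-\lambda_1$, carrying out the minimization yields

$$\sigma_{0\varepsilon}^2C_d^L=\sum_{j=1}^bX_{dj}'WX_{dj}-\frac{1-k\lambda_0}{bk}\,\mathbf r_d\mathbf r_d'-\frac{1-\lambda_1}{b}\,M_d\phi\phi'M_d'. \tag{2.1}$$

This is [9, Theorem 2.2]. We use (2.1) on the whole range

$$0\le\lambda_0\le 1/k,\qquad 0\le\lambda_1\le1, \tag{2.2}$$

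whose upper endpoints are the limiting cases of fixed block effects and fixed slopes. Throughout this range, $C_d^L$ is nonnegative definite and has zero row sums.

As in [9], a design $d^*$ is *maximin universally optimal* if $C_{d^*}^L$ is completely symmetric, that is, a linear combination of $\mathbf I_v$ and $\mathbf 1_v\mathbf 1_v'$, and has the largest trace among all $k\times b$ designs. These are the conditions of Kiefer [7]. They imply that $d^*$ minimizes $\Phi(C_d^L)$ for every convex criterion $\Phi$ that is invariant under relabeling of treatments and for which $\Phi(cC)$ is nonincreasing in $c\ge0$. Indeed, the average of $C_d^L$ over all relabelings is $cC_{d^*}^L$ for some $c\in[0,1]$.

**3. Optimal designs.** An *order* is a map $\pi:\{1,\dots,k\}\to\{1,\dots,v\}$; thus each column of a design is an order. For each treatment $i$, used in $\pi$ or not, let

$$n_i=|\pi^{-1}(i)|,\qquad h_i=\sum_{p:\,\pi(p)=i}\phi(p).$$

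If $X$ is the incidence matrix of $\pi$, then

$$\operatorname{trace}(X'WX)=k-\lambda_0\sum_{i=1}^vn_i^2-\lambda_1\sum_{i=1}^vh_i^2. \tag{3.1}$$

An order is *optimal* if it maximizes (3.1).

Let $m=\lfloor k/v\rfloor$, and let $a$ be the odd member of $\{m,m+1\}$. Then $|k-av|\le v$, and $a=1$ precisely when $k<2v$. Because $\sum n_i=k$ for every order, maximizing (3.1) is the same as minimizing

$$G(\pi)=\lambda_0\sum_{i=1}^v(n_i-a)^2+\lambda_1\sum_{i=1}^vh_i^2. \tag{3.2}$$

3.1. *A bound for all orders.* Let $e=\min_p\phi^2(p)$, so that $e=0$ for odd $k$ and $e=\kappa^2=\phi^2(k/2)$ for even $k$. Define $e_1\le\dots\le e_k$ as follows. If $a=1$, they are the numbers $\phi^2(1),\dots,\phi^2(k)$ in nondecreasing order. If $a\ge3$, they all equal $e$. Put

$$u_0=v-|k-av|,\qquad u^*=\#\{j:1\le j\le u_0,\ \lambda_1e_j\le\lambda_0\},$$

and note that $0\le u_0\le\min\{k,v\}$. For $0\le u\le u_0$, let

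$$g(u)=\lambda_0(v-u)+\lambda_1(e_1+\dots+e_u).$$

DEFINITION 3.1. An order is *standard* if

(a) exactly $u^*$ treatments have $n_i=a$, and their values of $h_i^2$ are $e_1,\dots,e_{u^*}$;

(b) every other treatment has $n_i=a\pm1$ and $h_i=0$.

By (3.2), a standard order has $G(\pi)=g(u^*)$. The next lemma is the core of the proof.

LEMMA 3.2. *Every order satisfies $G(\pi)\ge g(u^*)$. Hence every standard order is optimal.*

3.2. *The standard orders.* The following lemma identifies the orders of [9] as standard.

LEMMA 3.3. *Each of the following orders is standard.*

(i) *For $k<2v$: an order*

$$\pi_q=(i_1,\dots,i_q,\ i_{q+1},\dots,i_{k-q},\ i_q,\dots,i_1)$$

*with $i_1,\dots,i_{k-q}$ distinct. Here $q=\max\{s^*,k-v\}$, and $s^*$ is the number of positions $p<(k+1)/2$ with $\lambda_1\phi^2(p)>\lambda_0$.*

(ii) *For $k\ge2v$, if $\lambda_1e\le\lambda_0$ or $k/v$ is an even integer: an order with all $n_i\in\{m,m+1\}$, in which $h_i=0$ when $n_i$ is even and $h_i^2=e$ when $n_i$ is odd.*

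(iii) *For $k\ge2v$, if $\lambda_1e>\lambda_0$: an order with all $n_i\in\{a-1,a+1\}$ and $\pi(p)=\pi(k+1-p)$ for all $p$.*

Part (i) gives the orders of [9, Lemma 3.2]. The orders of [9, Lemma 3.5] fall under the other two parts. Part (ii) includes their $\pi_{TF}^A$ (for odd $k$, where $e=0$), their $\pi_{TF}^B$ (for $k/v$ an even integer) and their $\pi_{NTF}$ (for even $k$ with $\lambda_1\phi^2(k/2)\le\lambda_0$). Part (iii) includes their $\pi_{TF}^C$, whose parameter $\xi$ is $a-1$.

For the existence of the orders in (ii), [9] relies on constructions of Phillips [11] and Mukerjee and Sengupta [10]. To keep the paper self-contained, we give one construction that serves for both parities of $k$.

LEMMA 3.4. *A standard order exists for all $v$, $k$ and all $\lambda_0,\lambda_1$ satisfying (2.2).*

3.3. *From orders to designs.* An array on $v$ symbols is *semibalanced* (Rao [12]) if no column repeats a symbol and, in any two rows, all unordered pairs of distinct symbols occur in the same number of columns. Its rows are *uniform* if each row contains all symbols equally often.

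THEOREM 3.5 (Majumdar and Stufken [9, Theorem 3.6]). *Let $\lambda_0,\lambda_1$ satisfy (2.2). Let $\pi^*$ be a standard order, for example any order in Lemma 3.3, and suppose that it uses $k^*$ treatments. Let $A$ be a $k^*\times b$ semibalanced array on $v$ symbols with uniform rows, and index its rows by the treatments used in $\pi^*$. Let $d^*$ be the design whose $p$th row is row $\pi^*(p)$ of $A$. Then $d^*$ is maximin universally optimal.*

In [9], the same designs are described by appending copies of rows to $A$ and then permuting the rows so that the first column is $\pi^*$, up to labels.

REMARK 3.6. Uniformity of the rows is imposed in display (3.1) of [9], although it is not repeated in the statement of their theorem. It is automatic if $k^*\ge3$: each symbol occurs $2b/v$ times in any two rows together, and comparing three rows shows that it occurs $b/v$ times in each. It cannot be dropped in general. For $v=k=b=2$ and $\lambda_1=0$, the array with both columns equal to $(1,2)'$ is semibalanced and is based on an optimal order, but it has $C_d^L=0$. Reversing one column gives $C_d^L\ne0$.

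**4. Proofs.**

PROOF OF LEMMA 3.2. Given $\pi$, let $u$ be the smaller of $u_0$ and the number of treatments with $n_i=a$. The sum $\sum|n_i-a|$ is at least the number of treatments with $n_i\ne a$. It is also at least $|\sum(n_i-a)|=v-u_0$. Since the $n_i$ are integers,

$$\sum_{i=1}^v(n_i-a)^2\ \ge\ \sum_{i=1}^v|n_i-a|\ \ge\ v-u. \tag{4.1}$$

Now take $u$ treatments with $n_i=a$. If $a=1$, their values of $h_i^2$ are the values of $\phi^2$ at $u$ distinct positions. If $a\ge3$, each has $h_i^2\ge e$. This is trivial for odd $k$, and for even $k$ it holds because $h_i/\kappa$ is a sum of an odd number of odd integers (the parity bound of [5], quoted as (3.13) in [9]). Thus

$$\sum_{i=1}^vh_i^2\ \ge\ e_1+\dots+e_u. \tag{4.2}$$

By (4.1) and (4.2), $G(\pi)\ge g(u)$. The increment $g(j)-g(j-1)=\lambda_1e_j-\lambda_0$ is nonpositive for $j\le u^*$ and positive for $u^*<j\le u_0$, so $g(u)\ge g(u^*)$. □

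PROOF OF LEMMA 3.3. (i) Here $a=1$ and $u_0=\min\{k,2v-k\}$. By the symmetry of $\phi^2$, exactly $k-2s^*$ positions have $\lambda_1\phi^2(p)\le\lambda_0$. Hence

$$u^*=\min\{k-2s^*,\,2v-k\}=k-2q.$$

The treatments used once in $\pi_q$ occupy the $k-2q$ central positions, where $\phi^2$ is smallest. Every other treatment is absent or occupies a mirror pair, and so has $h_i=0$.

(ii) We have $u^*=u_0$, because either $\lambda_1e\le\lambda_0$ or $u_0=0$. The numbers $n_i-a$ all lie in $\{0,1\}$ or all lie in $\{0,-1\}$, and their sum is $k-av$. Exactly $u_0$ of them therefore vanish, and (a) and (b) follow.

(iii) We have $u^*=0$, and symmetry of the order gives $h_i=0$ for all $i$. □

PROOF OF THEOREM 3.5. Let $\pi_1,\dots,\pi_b$ be the columns of an arbitrary design $d$, and put $K=k-k/v+\lambda_0(k-av)^2/v$. From (2.1), (3.1) and (3.2),

$$\sigma_{0\varepsilon}^2\operatorname{trace}(C_d^L)=\sum_{j=1}^b\{K-G(\pi_j)\}-\frac{1-k\lambda_0}{bk}\Big\|\mathbf r_d-\frac{bk}{v}\mathbf 1_v\Big\|^2-\frac{1-\lambda_1}{b}\|M_d\phi\|^2.$$

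By Lemma 3.2 and (2.2), this is at most $b\{K-g(u^*)\}$. The design $d^*$ attains the bound. Each of its columns is a relabeling of $\pi^*$, since no column of $A$ repeats a symbol, and its uniform rows give $\mathbf r_{d^*}=(bk/v)\mathbf 1_v$ and $M_{d^*}\phi=0$.

It remains to check complete symmetry, for which the argument is the usual one (see Cheng [3]). The last two terms of (2.1) are completely symmetric for $d^*$ by the identities just given. Let $N_{pq}$ be the $v\times v$ matrix whose $(i,i')$ entry counts the columns of $d^*$ with $i$ in row $p$ and $i'$ in row $q$. As $W=(w_{pq})$ is symmetric,

$$\sum_{j=1}^bX_{d^*j}'WX_{d^*j}=\frac12\sum_{p,q=1}^kw_{pq}(N_{pq}+N_{pq}').$$

If $\pi^*(p)=\pi^*(q)$, then $N_{pq}=(b/v)\mathbf I_v$ by uniformity. Otherwise $N_{pq}+N_{pq}'$ is a multiple of $\mathbf 1_v\mathbf 1_v'-\mathbf I_v$, because $A$ is semibalanced. Hence $C_{d^*}^L$ is completely symmetric. □

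PROOF OF LEMMA 3.4. For $k<2v$, the order $\pi_q$ of Lemma 3.3(i) exists because $0\le q\le k/2$ and $k-q\le v$.

Let $k\ge2v$ and write $u=u^*$. Since $a$ is odd, $u_0\equiv k\pmod 2$. Either $u=u_0$, or $u=0$ and $k$ is even, so $u\equiv k\pmod 2$ as well. The two numbers

$$v_\pm=\tfrac12\{v-u\pm(k-av)\}$$

are therefore nonnegative integers. Assign replication $a$ to $u$ treatments, $a+1$ to $v_+$ treatments and $a-1$ to $v_-$ treatments. These replications sum to $k$.

Divide the $3u$ central positions into three consecutive runs of length $u$, and number each run $0,\dots,u-1$. With $c=\lfloor u/2\rfloor$, consider the $u$ triples

$$(j,\ c+j,\ u-1-2j),\quad 0\le j<u-c,$$

$$(u-c+j,\ j,\ u-2-2j),\quad 0\le j<c.$$

This is a familiar device from the construction of magic rectangles; compare [6, Lemma 8] for odd $u$. Each coordinate takes each value in $\{0,\dots,u-1\}$ once, so the triples partition the central positions, taking one position from each run. The sum of $\phi$ over the positions of a triple $(x,y,z)$ is

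$$\kappa\{2(x+y+z)-3(u-1)\}=\pm\kappa(2c-u+1).$$

Its square is $0$ for odd $u$ and $\kappa^2$ for even $u$, and so equals $e$.

Give one triple to each treatment of replication $a$. Every treatment now needs an even number of further positions, and the unused positions form mirror pairs. Distributing these pairs completes the order without changing any $h_i$, so the order is standard. □
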